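# ON THE LIMITS OF CONSTANT WEIGHTING FOR OVERDETERMINED SYSTEMS OF NONLINEAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gauss–Newton method with a constant weight replaces $m$ equations $F(x)=y$ in $n$ unknowns by $p$ linear combinations of them. Suppose that on a ball of radius $\rho$ the Jacobian has rank $n$, Lipschitz constant $L$ and a pseudoinverse of norm at most $C$, and put $\tau=CL\rho$. The weight may depend on $F$, but it must serve every solution in the concentric ball of half the radius. For $\tau$ above an absolute constant we determine the best radius of convergence that can be guaranteed, in the worst case over $F$ and $m$. It is zero for $p<2n$. For $p\ge 2n$ it is $(CL)^{-1}\tau^{-n/(p-2n+1)}$, up to absolute constant factors in front and in $\tau$. For $n\ge2$ the same power governs the unavoidable growth of the condition number. We also prove a sharp threshold for keeping the norm of the weighted pseudoinverse at most $C\sec\theta$, where $0<\theta<\pi/2$ is fixed. If $\tau\le\theta$, then $n$ rows suffice. If $\tau>\theta$, the worst case requires exponentially many rows in $n$.

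**Key words:** nonlinear equations, weighted pseudoinverse, radius of convergence, condition number, lower bounds, dimension reduction.

In an inverse problem the model $F$ is usually fixed while the data vary, so it is attractive to shorten the system once, by a constant weighting matrix. Vaarmann [1] studied the resulting iteration, taking as the weight the pseudoinverse of the initial Jacobian. For $m>n$ his hypotheses confine the iterates to a ball with $CL\rho\le1$, and he remarks that the weight must sometimes be recomputed. We ask how much can be gained by a better constant weight, with more rows and chosen with full knowledge of $F$.

Two ends of the answer are familiar from geometry. Whitney's projection argument [2] preserves the rank with $2n$ rows, but gives no estimates. Random projections of manifolds [3, 4] are almost isometric when the number of rows is of order $n$ times a logarithm. Our main result, Theorem 2, gives matching upper and lower bounds for every number of rows, with constants independent of the dimensions.

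## METHODS

All norms are Euclidean or spectral. Let $S\subset R^n$ be a closed ball with centre $x_c$ and radius $\rho$. As in [1], let $F:S\to R^m$ satisfy the following conditions:

1° $F'(x)$ exists, has rank $n$, and $\|[F'(x)]^+\|\le C$;

2° $\|F'(x)-F'(x')\|\le L\|x-x'\|$.

For a weight $W\in R^{p\times m}$ consider the method

$$x_{k+1}=x_k-A(x_k)\,(F(x_k)-y),\qquad A(x)=[WF'(x)]^+W. \tag{1}$$

It is the Gauss–Newton method for the functional

$$\Phi(x)=\tfrac12\|W(F(x)-y)\|^2. \tag{2}$$

The pseudoinverse and the transpose of a matrix have the same kernel. Hence every stationary point of $\Phi$ is a fixed point of (1).

Replacing $F$ by $C^2L\,F(x_c+x/(CL))$ multiplies distances in $R^n$ by $CL$ and Jacobians by $C$, and merely rescales the iteration. We therefore work with the class $\mathcal F(n,\tau)$ of maps from $B_\tau=\{x\in R^n:\|x\|\le\tau\}$ to some $R^m$ such that

$$\|F'(x)v\|\ge\|v\|,\qquad \|F'(x)-F'(x')\|\le\|x-x'\|. \tag{3}$$

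Since $L$ is only an upper bound, every map with $CL\rho\le\tau$ can be normalized into this class. One member of it, for every $\tau$, is the cylinder

$$F(t_1,\dots,t_n)=(\sin t_1,\,-\cos t_1,\,t_2,\dots,t_n). \tag{4}$$

The condition number of a matrix with $n$ columns is $\operatorname{cond}=\sigma_{\max}/\sigma_{\min}$. It is infinite if the rank is less than $n$. The letters $c,c_1,c_2,\dots$ denote positive absolute constants.

We use two standard volume estimates. A subset of a ball of radius $s$ in $R^d$ contains an $\varepsilon$-net of at most $(1+2s/\varepsilon)^d$ points. For $\varepsilon\le1$ the unit sphere of $R^{d+1}$ contains an $\varepsilon$-net of at most $2(d+1)(1+2/\varepsilon)^d\le2(6/\varepsilon)^d$ points [5, Proposition 2.1].

**1.** We first find how many rows are needed to preserve the rank.

**Lemma 1.** *Let $F\in\mathcal F(n,\tau)$, let $x,b\in B_\tau$, and let $\|x-b\|\le\theta<\pi/2$. If $P$ is the orthogonal projector onto a subspace containing the range of $F'(b)$, then*

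$$\|PF'(x)v\|\ge\|v\|\cos\theta\qquad\text{for all } v\in R^n.$$

*Proof.* Let $\|v\|=1$. By (3) the curve $F'(b+t(x-b))v$, $0\le t\le1$, has length at most $\theta$ and stays outside the open unit ball. Its radial projection onto the unit sphere is no longer than the curve. So the angle between $F'(x)v$ and $F'(b)v$ is at most $\theta$, which gives the claim. ∎

The next lemma provides a map into $\mathbb C^n=R^{2n}$ for which every vector is a tangent vector. Its constants do not depend on $n$.

**Lemma 2.** *Let $a:[0,r_2]\to\mathbb C$ be continuously differentiable and piecewise $C^2$, with $a(0)=0$ and $|a''|\le1$. Put*

$$\varphi(r)=\frac{a(r)}r=\int_0^1a'(tr)\,dt,\qquad G(x)=\varphi(\|x\|)\,x\in\mathbb C^n,\quad x\in B_{r_2}.$$

*Then $G'$ has Lipschitz constant $1$. For a real unit vector $u$, a real vector $v\perp u$ and $s\in R$,*

$$G'(ru)(su+v)=s\,a'(r)\,u+\varphi(r)\,v. \tag{5}$$

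*Suppose in addition that $a'$ and $\varphi$ do not vanish, and that $a'(r_1)/\varphi(r_1)$ is a negative real number for some $r_1$. Then every $w\in\mathbb C^n$ lies in the range of $G'(ru)$ for some $r\le r_1$ and some unit vector $u$. For $n\ge2$ they can be chosen so that $\operatorname{Im}(w/\varphi(r))$ is a multiple of $u$.*

*Proof.* Formula (5) follows by differentiation. It shows that $G'$ is continuous, also at the origin, where $G'(0)=a'(0)I$. Off the origin and finitely many spheres, for a unit vector $h=su+v$,

$$G''(ru)[h,h]=(a''s^2+\varphi'\|v\|^2)\,u+2\varphi's\,v.$$

The integral formula for $\varphi$ gives $|\varphi'|\le1/2$. Hence the squared norm of this vector is at most

$$(s^2+\|v\|^2/2)^2+s^2\|v\|^2\le1.$$

By polarization $\|G''\|\le1$. A segment meets the exceptional set in finitely many points, so $G'$ has Lipschitz constant $1$.

Let $n\ge2$. Put $\zeta=a'/\varphi$, write $w/\varphi(r)=\alpha(r)+i\beta(r)$ with real vectors $\alpha,\beta$, and consider the continuous function

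$$g(r)=\|\beta\|^2\operatorname{Re}\zeta-\langle\alpha,\beta\rangle\operatorname{Im}\zeta .$$

Since $\zeta(0)=1$ and $\zeta(r_1)<0$, we have $g(0)\ge0\ge g(r_1)$. Fix a zero $r$ of $g$ in $[0,r_1]$.

If $\beta=0$, take a unit vector $u\perp\alpha$. Then $G'(ru)\alpha=w$. If $\beta\ne0$, then $\operatorname{Im}\zeta\ne0$, because $g(r)=0$ and $\zeta\ne0$. Put

$$u=\beta/\|\beta\|,\qquad s=\|\beta\|/\operatorname{Im}\zeta,\qquad v=\alpha-s(\operatorname{Re}\zeta)u.$$

The equation $g(r)=0$ says that $v\perp u$. By (5), $G'(ru)(su+v)=\varphi\,(\alpha+i\beta)=w$.

Let $n=1$ and $w\neq0$. If $a'$ avoided the line $Rw$ on $[0,r_1]$, it would stay in an open half-plane bounded by that line. So would its average $\varphi(r_1)$, and $a'(r_1)/\varphi(r_1)$ could not be negative. ∎

By (5), every singular value of $G'(ru)$ equals $|a'(r)|$ or $|\varphi(r)|$. Our curves will run along the real axis to a point $a(r_0)=\ell>0$ and then follow a unit circle:

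$$a(r_0+t)=\ell+i-ie^{it}. \tag{6}$$

At $t_\ell=\pi+2\arctan(1/\ell)$ one has $e^{-it_\ell}=-(\ell-i)/(\ell+i)$, and therefore $a/a'=-\ell$. Thus $r_1=r_0+t_\ell$ has the property required in Lemma 2.

**Theorem 1.** *Let $p^*(n,\tau)$ be the least $p$ such that every $F\in\mathcal F(n,\tau)$ has a weight with $p$ rows for which $WF'(x)$ has rank $n$ throughout $B_\tau$. Then*

1° *$p^*(n,\tau)=n$ if and only if $\tau<\pi/2$;*

2° *$p^*(n,\tau)\le2n$ for all $\tau$, with equality for $\tau\ge2\pi$.*

*Proof.* 1° For $\tau<\pi/2$ the weight $[F'(0)]^+$ is suitable by Lemma 1. For $\tau\ge\pi/2$ take the cylinder (4). Its Jacobians at $\pm(\pi/2)e_1$ differ only in the sign of the first column. For every $W$ with $n$ rows, $\det WF'$ therefore vanishes somewhere on the segment joining these points.

2° The upper bound is Whitney's argument. The set of vectors $F'(x)v$ is a locally Lipschitz image of a subset of $R^{2n}$, so it has measure zero when $m>2n$. Projection along a vector outside this set preserves the rank and lowers $m$ by one. Repeat until $m\le 2n$.

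For the lower bound let $a(r)=3.7r-r^2/2$ up to $r_0=2.7$. Then $a'(r_0)=1$ and $\ell=6.345$. Continue by (6) up to $r_1=r_0+t_\ell<6.16$. On the first piece $a'\ge1$ and $\varphi\ge1$. On the second piece $|a'|=1$ and

$$|a|^2=\ell^2+4\sin\frac t2\left(\ell\cos\frac t2+\sin\frac t2\right)\ge\ell^2>r_1^2,$$

so $|\varphi|\ge1$ there too. By Lemma 2, $G\in\mathcal F(n,r_1)$, and $r_1<2\pi$. A weight with fewer than $2n$ rows annihilates a nonzero vector of $\mathbb C^n$, and this vector lies in the range of some $G'(x)$. ∎

**2.** We turn to convergence and conditioning. Let $r(W,F)$ be the supremum of the numbers $r\in[0,\tau/2]$ with the following property: whenever $x^*\in B_{\tau/2}$, $y=F(x^*)$ and $\|x_0-x^*\|\le r$, the sequence (1) stays in $B_\tau$ and converges to $x^*$. Put

$$R(n,p,\tau)=\inf_F\,\sup_W\,r(W,F),\qquad D(n,p,\tau)=\sup_F\,\inf_W\,\sup_{x\in B_\tau}\frac{\operatorname{cond}WF'(x)}{\operatorname{cond}F'(x)},$$

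where $F$ ranges over $\mathcal F(n,\tau)$ and $W$ over all weights with $p$ rows. For comparison, the unweighted method satisfies $\|x_{k+1}-x^*\|\le\frac12\|x_k-x^*\|^2$. Its radius is therefore at least $2$ when $\tau\ge4$.

Call $W$ *Gaussian* if its entries are independent and normal with mean $0$ and variance $1/p$.

**Lemma 3.** *Let $T\subset R^m$ lie in the ball of radius $s$ about the origin. Suppose that $T$ is the image, under a map with Lipschitz constant $1$, of a subset of a ball of radius $s$ in $R^d$, where $d\le p$. Then a Gaussian $W$ satisfies*

$$\mathbb E\sup_{z\in T}\|Wz\|^p\le(cs)^p.$$

*Proof.* We use three standard inequalities [6, Theorems 7.2.11, 8.7.1 and 5.2.2]. Let $Y=\sup_T\|Wz\|$, and let $w(T)=\mathbb E\sup_T\langle g,z\rangle$ for a standard normal vector $g$. The Sudakov–Fernique inequality gives $w(T)\le s\sqrt d$. Chevet's inequality gives $\mathbb EY\le c\,(s+w(T)/\sqrt p)\le2cs$. As a function of the standardized entries of $W$, the variable $Y$ has Lipschitz constant $s/\sqrt p$. Gaussian concentration therefore bounds the $L^p$-norm of $Y-\mathbb EY$ by an absolute multiple of $s$. ∎

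**Theorem 2.** *There is an absolute constant $K>1$ such that the following hold for all $p\ge n\ge1$ and $\tau\ge K$.*

1° *If $p<2n$, then $R(n,p,\tau)=0$ and $D(n,p,\tau)=\infty$.*

2° *If $p\ge2n$ and $q=p-2n+1$, then*

$$\frac1K\left(\frac\tau K\right)^{n/q}\le\frac1{R(n,p,\tau)}\le K\,(K\tau)^{n/q}. \tag{7}$$

*For $n\ge2$ the same two bounds hold for $D(n,p,\tau)$. For each fixed $F$, a Gaussian weight achieves both upper bounds with probability at least $1-2^{-q}$.*

*Proof of the upper bounds.* Fix $F\in\mathcal F(n,\tau)$ and $0<r\le1/36$. Take an $r$-net $\mathcal B$ of $B_\tau$ and an $r$-net $V$ of the unit sphere of $R^n$ with

$$|\mathcal B|\le(3\tau/r)^n,\qquad |V|\le2(6/r)^{n-1}.$$

For $b\in\mathcal B$ put

$$S_b=\{x\in B_\tau:\|x-b\|\le2r\},\qquad M_b=([F'(b)]^TF'(b))^{-1/2},\qquad U_b=F'(b)M_b .$$

Then $\|M_b\|\le1$ and $U_b$ is an isometry. Introduce the seminorm

$$\Delta_b=\Delta_b(W)=r\|WU_b\|+\sup_{x\in S_b}\|W(F'(x)-F'(b))\|.$$

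Suppose that

$$\|WU_bv\|>6\Delta_b\qquad\text{for all }b\in\mathcal B,\ v\in V. \tag{8}$$

Then $\sigma_{\min}(WU_b)>5\Delta_b$. For $x\in S_b$ the singular values of $WF'(x)M_b$ consequently lie in $(4\Delta_b,\Delta_b/r]$. In particular $\sigma_{\min}(WF'(x))>4\Delta_b$. By (3),

$$\operatorname{cond}M_b=\operatorname{cond}F'(b)\le(1+2r)^2\operatorname{cond}F'(x),$$

and so

$$\operatorname{cond}WF'(x)\le(4r)^{-1}\operatorname{cond}M_b\le r^{-1}\operatorname{cond}F'(x).$$

Given $x^*\in B_{\tau/2}$, choose $b$ within $r$ of it. The ball of radius $r$ about $x^*$ lies in $S_b$. For $x_k$ in this ball,

$$x_{k+1}-x^*=[WF'(x_k)]^+\int_0^1W\big(F'(x_k)-F'(x^*+t(x_k-x^*))\big)(x_k-x^*)\,dt .$$

The matrix in the integrand has norm at most $2\Delta_b$. Hence $\|x_{k+1}-x^*\|\le\frac12\|x_k-x^*\|$, and $r(W,F)\ge r$.

It remains to estimate the probability of (8) for a Gaussian $W$. Fix $b,v$ and put

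$$z=U_bv,\qquad g=Wz,\qquad W'=W-gz^T.$$

Since $\|z\|=1$, the vector $g$ and the matrix $W'$ are independent. Also $\Delta_b(gz^T)\le3r\|g\|$. If (8) fails for this pair, then $\|g\|\le18r\|g\|+6\Delta_b(W')$, whence $\|g\|\le12\Delta_b(W')$.

Bounding the density of $g$ by its maximum gives $\mathbb P(\|g\|\le s)\le(\sqrt e\,s)^p$. The probability of failure for this pair is therefore at most

$$(12\sqrt e)^p\,\mathbb E\,\Delta_b(W')^p\le(12\sqrt e)^p\,\mathbb E\,\Delta_b(W)^p\le(cr)^p .$$

The first step is Jensen's inequality, since $W'=\mathbb E(W\mid W')$. The second is Lemma 3, with $d=2n$ and $s=7r$, applied to the sets

$$\{rU_be:\|e\|=1\},\qquad\{(F'(x)-F'(b))e:\ x\in S_b,\ \|e\|=1\}.$$

Both are parametrized by $(3(x-b),3re)$ with Lipschitz constant at most $1$.

Sum over the pairs and use $p=q+2n-1$. After enlarging $c$, so that also $c\ge18$, we find that (8) fails with probability at most $(c\tau)^n(cr)^q$. For $r=(2c)^{-1}(c\tau)^{-n/q}$ this equals $2^{-q}$. ∎

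*Proof of the lower bounds and of 1°.* Put $q=\max(p-2n+1,0)$ and $m=2n+q$, so that $m>p$. Let $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0\le1/100$ is an absolute constant fixed below. We build one map which defeats every weight with $p$ rows.

*a) The basic map.* Let $a(r)=r$ up to $r_0=900$, and let $a$ then go once round the circle (6). Afterwards let it move along the real axis, with $1\le a'\le2$ and $|a''|\le1$, until it has made up the delay $2\pi$. Thus $a(r)=r$ for $r\ge\rho_0$, where $\rho_0$ is an absolute constant. We have $|a(r)-r|\le9$, and hence $|\varphi-1|\le0.01$.

The map $G$ of Lemma 2 is then defined on $R^n$, and $G(x)=x$ for $\|x\|\ge\rho_0$. The singular values of $G'$ lie in $[0.99,2]$.

*b) Three finite families.* Let $f_1,\dots,f_m$ be the standard basis of $R^m$.

Let $\Xi$ be an $\varepsilon$-net of the unit sphere of $R^{q+1}$ with $|\Xi|\le2(6/\varepsilon)^q$. For $\xi\in\Xi$ define a real-linear isometry $E_\xi:\mathbb C^n\to R^m$ by

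$$E_\xi(\alpha+i\beta)=(\alpha,\ \beta_1,\dots,\beta_{n-1},\ \beta_n\xi).$$

Every unit vector of $R^m$ is within $\varepsilon$ of a unit vector in the range of some $E_\xi$. To see this, approximate the direction of its last $q+1$ coordinates.

Let $Z$ be a $1/2$-net of the unit sphere of $R^m$ with $|Z|\le5^m$.

For $n=1$ let $\mathcal O=\{I\}$. For $n\ge2$ take a $1/20$-net of the set of orthonormal pairs, regarded as a subset of $R^{2m}$. It yields a family $\mathcal O\subset SO(m)$ with $|\mathcal O|\le58^{2m}$ such that every orthonormal pair $w,w_1$ satisfies

$$\|Of_{n+1}-w\|\le1/20,\qquad\|Of_2-w_1\|\le1/20 \tag{9}$$

for some $O\in\mathcal O$.

The number $N$ of triples $(O,\xi,z)$ is at most $c_1^n(c_1/\varepsilon)^q$.

*c) One block for each triple.* Write $O=\exp X$ with $X$ skew-symmetric and $\|X\|\le\pi$. Fix a smooth function $\chi_0$ which equals $1$ on $[0,\rho_0+1]$, vanishes beyond an absolute constant $\rho_1$, and satisfies $|r\chi_0'(r)|\le1/(2\pi)$. Put

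$$H(x)=\exp(\chi_0(\|x\|)X)\,E_\xi G(x).$$

Then $H=OE_\xi G$ on $B_{\rho_0+1}$, and $H(x)=(x,0)$ outside $B_{\rho_1}$. For $\|x\|\ge\rho_0$ the derivative $H'(x)$ differs from an isometry by at most $1/2$. So the singular values of $H'$ lie in $[1/2,2]$ everywhere, and $H'$ has an absolute Lipschitz constant.

Let $\mathcal B$ now denote a maximal $10\varepsilon$-separated subset of $B_{\rho_0}$, the same for all triples. Fix a smooth function $\chi$ with $\chi=1$ on $[0,4]$ and $\chi=0$ on $[5,\infty)$. Fix also a smooth function $\psi$ supported in $(1/2,4)$ with

$$\psi(1)=\psi(3)=1,\qquad\psi(2)=0.$$

With $\Omega_b(x)=H(x)-H(b)-H'(b)(x-b)$, put

$$\tilde H(x)=H(x)+\sum_{b\in\mathcal B}\left[-\chi\Big(\frac{\|x-b\|}\varepsilon\Big)\Omega_b(x)+120\,\varepsilon^2\psi\Big(\frac{\|x-b\|}\varepsilon\Big)z\right].$$

The supports of the summands have disjoint interiors. On the support of a summand, $\|\Omega_b\|\le13\varepsilon^2$, $\|\Omega_b'\|\le5\varepsilon$, and $\Omega_b'$ has Lipschitz constant $1$. The two radial factors are constant near $b$, so their first and second derivatives have norms at most $c/\varepsilon$ and $c/\varepsilon^2$ in every dimension.

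By the product rule, $\|\tilde H'-H'\|\le c\varepsilon$, and $\tilde H'$ has an absolute Lipschitz constant $c_2$. Choose $\varepsilon_0$ so that the singular values of $\tilde H'$ lie in $[1/4,3]$. For $b\in\mathcal B$ and $\|h\|\le3\varepsilon$ we have exactly

$$\tilde H(b+h)-\tilde H(b)=Jh+120\,\varepsilon^2\psi(\|h\|/\varepsilon)\,z,\qquad J=OE_\xi G'(b)=\tilde H'(b). \tag{10}$$

*d) Assembly.* By comparison of volumes, a maximal $2\rho_1$-separated subset of the ball of radius $2\rho_1N^{1/n}$ has at least $N$ points. Assign a different such point $\bar x$ to each triple. Put

$$\hat F(x)=(\bar x,0)+\tilde H(x-\bar x)\qquad\text{for }\|x-\bar x\|\le\rho_1,$$

and $\hat F(x)=(x,0)$ elsewhere. The derivative $\hat F'$ has singular values in $[1/4,3]$ and Lipschitz constant $c_2$. All blocks lie in the ball of radius $3\rho_1N^{1/n}$.

*e) A nearly annihilated tangent vector.* Let $W\in R^{p\times m}$ be arbitrary. Take a unit vector $w\in\ker W$, and a unit vector $w_1\perp w$ with $\|Ww_1\|=\|W\|$. Choose $O$ by (9), or $O=I$ if $n=1$. Choose $\xi$ and a unit vector $\tilde w\in\mathbb C^n$ with $\|OE_\xi\tilde w-w\|\le\varepsilon$.

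By Lemma 2, $\tilde w=G'(ru)v$ with $r\le\rho_0$, and $\|v\|\ge1/2$. Choose $b\in\mathcal B$ within $10\varepsilon$ of $ru$. For $e=v/\|v\|$ the matrix $J$ of (10) satisfies

$$Je=w/\|v\|+d,\qquad\|d\|\le12\varepsilon,\qquad WJe=Wd. \tag{11}$$

None of these choices involves $z$.

*f) A false local minimum.* Let $\Pi$ be the orthogonal projector of $R^p$ onto the orthogonal complement of $WJ(e^\perp)$, and put $\omega=\|\Pi W\|$. Choose $z\in Z$ with $\|\Pi Wz\|\ge\omega/2$. Let $\bar x$ be the centre assigned to $(O,\xi,z)$. Put $x^*=\bar x+b$ and

$$f(h)=\|W(\hat F(x^*+h)-\hat F(x^*))\|.$$

By (11), $\Pi WJh=\langle h,e\rangle\Pi Wd$. On the spheres $\|h\|=\varepsilon$ and $\|h\|=3\varepsilon$, applying $\Pi W$ to (10) therefore gives

$$f(h)\ge60\,\varepsilon^2\omega-36\,\varepsilon^2\omega=24\,\varepsilon^2\omega .$$

By the definition of $\Pi$ there is $e'\perp e$ with $WJ(e+e')=\Pi WJe$. Put $h_0=2\varepsilon(e+e')/\|e+e'\|$. Since $\psi(2)=0$ and $\|e+e'\|\ge1$,

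$$f(h_0)\le2\varepsilon\|\Pi Wd\|\le24\,\varepsilon^2\omega .$$

Hence the minimum of $f$ over the shell $\varepsilon\le\|h\|\le3\varepsilon$ is attained at an interior point. For $y=\hat F(x^*)$ this gives a local minimizer of (2), and so a fixed point of (1), which is different from $x^*$ and within $3\varepsilon$ of it.

*g) The condition number.* Let $n\ge2$. We have $E_\xi(ie_1)=f_{n+1}$ and $E_\xi e_2=f_2$. By (9), $\|\tilde w-ie_1\|\le1/10$. Since $|\varphi-1|\le0.01$, the vector $\operatorname{Im}(\tilde w/\varphi(r))$ is within $1/9$ of $e_1$. By Lemma 2 it is a multiple of $u$, so $|\langle u,e_2\rangle|\le1/9$. Formula (5) gives

$$\|G'(ru)e_2-e_2\|\le|\varphi-1|+|a'-\varphi|/9\le0.35 .$$

Consequently $\|Je_2-w_1\|\le10\varepsilon+0.35+0.05\le1/2$, and $\|WJ\|\ge\|W\|/2$. Together with (11), this yields

$$\operatorname{cond}W\hat F'(x^*)\ge\frac1{24\varepsilon},\qquad\text{while}\quad\operatorname{cond}\hat F'(x^*)\le12 .$$

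*h) Choice of $\varepsilon$.* Normalize $\hat F$ with $C=4$ and $L=c_2$, and restrict it to $B_\tau$. Distances are multiplied by $4c_2$. By the bound on $N$, all blocks fall into $B_{\tau/2}$ provided that

$$c_3\,(c_1/\varepsilon)^{q/n}\le\tau .$$

Under this condition $R\le12c_2\varepsilon$ and, for $n\ge2$, $D\ge1/(288\varepsilon)$.

If $q=0$, the condition does not involve $\varepsilon$, and letting $\varepsilon\to0$ gives $R=0$. Theorem 1 gives $D=\infty$.

If $q\ge1$, take $\varepsilon=c_1(c_3/\tau)^{n/q}$. When $\varepsilon\le\varepsilon_0$, the lower bounds follow. When $\varepsilon>\varepsilon_0$, they follow, for a suitable $K$, from the inequalities $R\le2\pi$ and $D\ge1$. These always hold, because the cylinder (4) has period $2\pi$ in $t_1$ and its Jacobian is an isometry. ∎

**Remark 1.** The obstruction in step f) is a local minimum of (2). Damping or regularizing the step in (1) leaves it a fixed point. It is created by the weight: the example has $\operatorname{cond}F'(x)\le12$ everywhere, and the unweighted method converges on it with radius at least $2$.

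**3.** To first order, a perturbation $\delta y$ of consistent data moves the weighted solution by $A(x^*)\delta y$. We therefore also consider

$$\lambda(W,F)=\sup_{x\in B_\tau}\|[WF'(x)]^+W\|,$$

with $\lambda=\infty$ if $WF'(x)$ loses rank somewhere. Without weighting, $\lambda\le1$.

**Theorem 3.** *Let $0<\theta<\pi/2$.*

1° *If $\tau\le\theta$, then $W=[F'(0)]^+$ gives $\lambda(W,F)\le\sec\theta$ for every $F\in\mathcal F(n,\tau)$. For arbitrary $\tau$, this bound is achieved by some weight with at most $n(1+2\tau/\theta)^n$ rows.*

2° *If $\tau>\theta$, there is $\gamma=\gamma(\theta,\tau)>0$ with the following property. For every $n$ and every integer $1\le N\le e^{\gamma n}$ there is $F\in\mathcal F(n,\tau)$ with $m=n+N$ such that every weight with $\lambda(W,F)\le\sec\theta$ has at least $\gamma N$ rows.*

3° *If $\tau>\pi/2$, there is $\gamma=\gamma(\tau)>0$ with the following property. For every $n$ and every integer $1\le N\le e^{\gamma n}$ there is $F\in\mathcal F(n,\tau)$ with $m=n+N$ such that every weight with $p$ rows has $\lambda(W,F)\ge\frac12\sqrt{N/p}$.*

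*Proof.* 1° Let $P$ be the orthogonal projector onto the range of $F'(0)$. For $W=[F'(0)]^+$ the matrix $WF'(x)$ is invertible by Lemma 1, and $v=A(x)y$ satisfies $PF'(x)v=Py$. The same lemma gives $\|v\|\le\|y\|\sec\theta$.

For arbitrary $\tau$ take a $\theta$-net of $B_\tau$. Let the rows of $W$ be an orthonormal basis of the sum of the ranges of $F'$ at the points of the net. Then $\|W\|=1$, and $\sigma_{\min}(WF'(x))\ge\cos\theta$ by Lemma 1.

2° and 3°. Let $0<\theta'\le\pi/2$ and $\theta'<\tau$. Choose $0<\eta\le1/4$ so small that

$$(1-2\eta)^{-1/2}(1+\eta)(\theta'+\eta)\le\tau. \tag{12}$$

Put $\rho=\theta'+\eta<2$ and $\mu=\eta^3/8$. For $N\le e^{\mu^2n/4}$ there are unit vectors $u_1,\dots,u_N\in R^n$ with $|\langle u_i,u_j\rangle|\le\mu$ for $i\ne j$. Indeed, with independent random coordinates $\pm n^{-1/2}$, a given pair violates this with probability at most $2e^{-\mu^2n/2}$, by Hoeffding's inequality.

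Let $f_1,\dots,f_N$ be the standard basis of $R^N$. On $B_\rho$ put $s_i=\max(\langle x,u_i\rangle-\eta,0)\in[0,\theta']$ and

$$F(x)=\Big(x+\sum_i(\sin s_i-s_i)\,u_i,\ \ \sum_i(1-\cos s_i)\,f_i\Big).$$

This map is continuously differentiable. Call $i$ *active* at $x$ if $s_i>0$. If $\nu$ indices are active, summing $\langle x,u_i\rangle$ over them gives $\nu\eta\le2(\nu+\nu^2\mu)^{1/2}$. Hence $\nu\le8/\eta^2$, and the Gram matrix $\Gamma$ of the active vectors satisfies $\|\Gamma-I\|\le\nu\mu\le\eta$.

For a unit vector $v$ and active $i$ put $\alpha_i=\langle v,u_i\rangle$ and $\beta_i=(\cos s_i-1)\alpha_i$. Then $\|\beta\|^2\le\|\alpha\|^2\le1+\eta$, and

$$\|F'(x)v\|^2=1+2\sum\alpha_i\beta_i+\beta^T\Gamma\beta+\sum\alpha_i^2\sin^2s_i=1+\beta^T(\Gamma-I)\beta\ge1-2\eta .$$

Off finitely many hyperplanes,

$$F''(x)[v,v']=\sum_{i\text{ active}}\langle v,u_i\rangle\langle v',u_i\rangle\,(-u_i\sin s_i,\ f_i\cos s_i),$$

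so $\|F''\|\le1+\eta$ by the Cauchy–Schwarz inequality. Thus we may take $C=(1-2\eta)^{-1/2}$ and $L=1+\eta$. By (12), $CL\rho\le\tau$.

Let $W$ have $p$ rows and preserve the rank, and let $P$ be the orthogonal projector onto its row space. Since $\sum_i\|P(0,f_i)\|^2\le p$, some $i$ has $\|P(0,f_i)\|\le\sqrt{p/N}$. At $x=\rho u_i$ only this index is active, and

$$F'(x)u_i=(u_i\cos\theta',\ f_i\sin\theta').$$

From $A(x)F'(x)=I$ and $A(x)=A(x)P$ we obtain $1\le\|A(x)\|(\cos\theta'+\sqrt{p/N})$. Normalization divides $A$ by $C$. For the normalized map, therefore,

$$\lambda(W,F)\ge\frac{\sqrt{1-2\eta}}{\cos\theta'+\sqrt{p/N}} .$$

For 3° take $\theta'=\pi/2$ and $\gamma=\mu^2/4$. For 2° take $\theta<\theta'<\min(\tau,\pi/2)$, and choose $\eta$ so that also

$$\delta:=\sqrt{1-2\eta}\,\cos\theta-\cos\theta'>0.$$

Then $\lambda\le\sec\theta$ forces $p\ge\delta^2N$, and $\gamma=\min(\delta^2,\mu^2/4)$ is suitable. ∎

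**Remark 2.** The proof of Theorem 1 in [1] uses the identity $A(x)=[F'(x)]^+P$ for $W=[F'(0)]^+$, where $P$ projects onto the range of $F'(0)$. This identity would give $\lambda\le1$, but it can fail for $m>n$. For the cylinder (4) with $n=1$, its two sides are $(\sec x,0)$ and $(\cos x,0)$. The correct bound for $\tau<\pi/2$ is $\sec\tau$, and the cylinder attains it. No proof in the present paper relies on [1].

## MOTIVATION OF THE CONSTRUCTIONS

The exponent in (7) comes from counting dimensions. The tangent directions of $F$ form a set of dimension at most $2n-1$. On the unit sphere of $R^{p+1}$ this leaves codimension $q$, so about $\varepsilon^{-q}$ pieces of unit size are needed to come within $\varepsilon$ of every possible kernel. A ball of radius $\tau$ has room for about $\tau^n$ such pieces. Lemma 2 makes this count attainable with constants independent of $n$. Step f) then turns a small singular value into an actual failure of the iteration, however unevenly the rows of $W$ are scaled.

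The role of the number $2n$ is classical. Its sufficiency is Whitney's argument [2], and the singularities that persist in dimension $2n-1$ were described in [7]. The lower bound in Theorem 1 shows that $2n$ rows are already necessary at $\tau=2\pi$, in every dimension. Maps of the form $a(\|x\|)x/\|x\|$ are also well known as rotationally symmetric Lagrangian immersions (e.g. [8]).

Broomhead and Kirby [9] proposed searching for Whitney projections with a well-conditioned inverse. The results of [3, 4] give sufficient numbers of rows for almost isometric projections. Zhang and Kileel [10] give guarantees for a sketch kept fixed throughout a polynomial least squares computation. The closest lower bounds known to us are those of Iwen, Tavakoli and Schmidt [11], on the dimension needed for low-distortion embeddings of submanifolds. For finite sets, a power law relating distortion to the target dimension was studied by Matoušek [12].

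We know of no earlier determination of the exponent $n/(p-2n+1)$, or of matching bounds for the radius of convergence of (1) in terms of $p$. The recent lower bounds of Yudin and Gasnikov [13] for Gauss–Newton methods concern a different resource, the number of linearizations.

Our upper bound follows the usual combination of nets and small-ball estimates (cf. [5]). Condition (8) compares the smallest singular value only with the local oscillation of $WF'$, which is why no logarithmic factor appears in (7). The averaging over $f_i$ in Theorem 3 is the standard argument for the Kolmogorov widths of an octahedron [14].

## ASPECTS OF NUMERICAL REALIZATION

The table summarizes Theorem 2 for $\tau\ge K$, with the factors $K^{\pm1}$ of (7) omitted. The last column assumes $n\ge2$.

| Number of rows | Guaranteed radius, in units of $1/(CL)$ | Growth of the condition number |
|---|---|---|
| $p<2n$ | $0$ | $\infty$ |
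| $p=2n$ | $\tau^{-n}$ | $\tau^{n}$ |
| $p=(2+s)n-1$, $s>0$ | $\tau^{-1/s}$ | $\tau^{1/s}$ |
| $p\ge2n+n\ln\tau$ | $1$ | $1$ |

For large $\tau$, the $2n$ rows which preserve the rank can thus lose a factor exponential in $n$. To guarantee a radius $r\le1$, one needs

$$p\ge2n-1+\frac{n\ln(\tau/K)}{\ln(K/r)} .$$

In the worst case, computing a weight adapted to $F$ improves only the constants in (7), since a Gaussian weight already attains the bound.

Protection against arbitrary errors in the data costs much more. By Theorem 3, for fixed $\tau<\pi/2$ and unrestricted $m$, any fixed improvement on the bound $\sec\tau$ of Vaarmann's $n$-row weight requires exponentially many rows. For fixed $\tau>\pi/2$, any bound independent of $n$ does. The dynamic weight $W(x)=[F'(x)]^+$, by contrast, has $n$ rows and reproduces the unweighted method.

In conclusion, these are worst-case statements about a weight that must serve many right-hand sides. They do not restrict a weight tuned to one known solution. The constant $K$ produced by the proof is large, and we have not tried to reduce it. For $n\ge2$, the value of $p^*(n,\tau)$ in the range $\pi/2\le\tau<2\pi$ is not determined here in general.

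## REFERENCES

1. Vaarmann, O. On solving ill-conditioned systems of non-linear equations. Proc. Estonian Acad. Sci. Phys. Math., 1994, **43**, 2, 49–63.
2. Whitney, H. Differentiable manifolds. Ann. of Math., 1936, **37**, 645–680.
3. Baraniuk, R. G. & Wakin, M. B. Random projections of smooth manifolds. Found. Comput. Math., 2009, **9**, 51–77.
4. Eftekhari, A. & Wakin, M. B. New analysis of manifold embeddings and signal recovery from compressive measurements. Appl. Comput. Harmon. Anal., 2015, **39**, 67–109.
5. Rudelson, M. & Vershynin, R. Smallest singular value of a random rectangular matrix. Comm. Pure Appl. Math., 2009, **62**, 1707–1739.
6. Vershynin, R. High-Dimensional Probability. Cambridge University Press, Cambridge, 2018.
7. Whitney, H. The singularities of a smooth $n$-manifold in $(2n-1)$-space. Ann. of Math., 1944, **45**, 247–293.
8. Harvey, R. & Lawson, H. B. Calibrated geometries. Acta Math., 1982, **148**, 47–157.
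9. Broomhead, D. S. & Kirby, M. A new approach to dimensionality reduction: theory and algorithms. SIAM J. Appl. Math., 2000, **60**, 2114–2142.
10. Zhang, Y. & Kileel, J. Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv:2311.05116.
11. Iwen, M., Tavakoli, A. & Schmidt, B. Lower bounds on the low-distortion embedding dimension of submanifolds of $R^n$. arXiv:2105.13512.
12. Matoušek, J. Bi-Lipschitz embeddings into low-dimensional Euclidean spaces. Comment. Math. Univ. Carolin., 1990, **31**, 589–600.
13. Yudin, N. & Gasnikov, A. Optimal Gauss–Newton methods: lower complexity bounds and matching algorithms for nonlinear systems. arXiv:2612.00355.
14. Pinkus, A. $n$-Widths in Approximation Theory. Springer, Berlin, 1985.
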